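\documentclass[11pt]{article}
\usepackage[left=1in,right=1in,top=1in,bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Mean}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{Recovering Two Clusters with Noisy Queries:\\ One Vote over Paths of Length Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ items form two hidden clusters, and that an oracle tells us whether two items lie together, answering correctly with probability $\frac{1+\delta}{2}$. Tsourakakis et al.\ \cite{source} showed that $O(\frac{n\log n}{\delta^2}+\frac{\log^2 n}{\delta^6})$ queries suffice to recover the clusters in polynomial time. Their algorithm, like its later simplification, first recovers a seed set and then uses it to classify the other items.

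We give a short proof with no seed. We query a complete bipartite graph and predict the sign of an edge by the majority of the paths of length three between its endpoints. The analysis is one lemma, and its only tool is Hoeffding's inequality. It gives the slightly better bound $O(\frac{n\log n}{\delta^2}+\frac{\log n}{\delta^6})$ on both queries and time. It also applies until this bound reaches the trivial order $n^2$, at about $\delta=n^{-1/3}$, whereas the earlier elementary proofs stop at about $\delta=n^{-1/4}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A signed network records which of its members are friends and which are foes. If the network consists of two opposing camps, then the product of the signs along any path tells whether its endpoints are in the same camp. When the observed signs are unreliable, each path still carries a little evidence, and it is natural to let many paths vote. In this note we show that one such vote proves the main theorem of Tsourakakis, Mitzenmacher, Larsen, B{\l}asiok, Lawson, Nakkiran, and Nakos \cite[Theorem 1]{source}, which also appears in \cite{faulty}. We use their model and notation.

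\spara{Model.} An unknown coloring $\sigma:V\to\{\pm1\}$ splits $V=[n]$ into two clusters of arbitrary sizes. The true sign of a pair is $\tau(u,v)=\sigma(u)\sigma(v)$. A query on the pair $\{u,v\}$ returns
\[
\tilde\tau(u,v)=\sigma(u)\sigma(v)\,\eta_{u,v},
\]
where the $\eta_{u,v}=\eta_{v,u}\in\{\pm1\}$ are independent over unordered pairs and have mean $\delta$. The bias $0<\delta<1$ is known and may depend on $n$. No pair may be queried twice. Logarithms are natural.

\begin{tcolorbox}
\begin{problem}
\label{prob}
Find $\sigma$ up to a global sign, with probability $1-o(1)$, in polynomial time and with few queries.
\end{problem}
\end{tcolorbox}

\spara{Main result.} The theorem of \cite{source} solves Problem~\ref{prob} with $O(\frac{n\log n}{\delta^2}+\frac{\log^2 n}{\delta^6})$ queries. We prove it in the following stronger form.

\begin{theorem}
\label{thm:main}
Let
\[
k=\left\lceil \max\left\{\frac{16\log n}{\delta^2},\ \frac{128\log n}{n\delta^6}\right\}\right\rceil,
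\]
and suppose that $k\le \frac n2-2$. There is a deterministic, non-adaptive algorithm that recovers both clusters with probability at least $1-\frac3n$, and whose number of queries and running time are
\[
O(nk)=O\left(\frac{n\log n}{\delta^2}+\frac{\log n}{\delta^6}\right).
\]
\end{theorem}

The condition on $k$ loses nothing relative to \cite{source}. No condition is stated there, but the algorithm picks two disjoint sets of $\frac{48\log n}{\delta^2}$ and $\frac{24\log n}{\delta^4}$ nodes. Whenever these fit in $V$ (and $n\ge2$), we have $n\ge 50$ and $\frac{128\log n}{n\delta^6}\le\frac{6}{\delta^2}$, so $k=\lceil\frac{16\log n}{\delta^2}\rceil\le\frac n3+1\le\frac n2-2$.

In fact, the proof in \cite{source} applies only when $\delta=\Omega((\frac{\log n}{n})^{1/4})$, where the first term of the query bound dominates. For large $n$, Theorem~\ref{thm:main} applies to all $\delta\ge 3(\log n)^{1/6}n^{-1/3}$. Its condition fails only when the query bound is $\Omega(n^2)$, the cost of querying every pair. Some condition is unavoidable: every algorithm needs $\Omega(\frac{n\log n}{\delta^2})$ queries \cite{xia}, and there are only $\binom n2$ pairs.

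\section{Related Work}
\label{sec:related}

\spara{Seed-based proofs.} Mazumdar and Saha \cite{mazumdar} solved Problem~\ref{prob} with $O(\frac{n\log n}{\delta^2})$ queries in super-polynomial time, and with $O(\frac{n\log n}{\delta^4})$ queries in polynomial time. The algorithm of \cite{source} has three stages. It determines all signs inside a small set by votes over paths of length two, extracts a large monochromatic seed from that set, and then queries every other node against the seed.

The simplest earlier proof we know, and the closest to ours, is the two-label case of a result of Larsen, Mitzenmacher, and Tsourakakis \cite[Theorem 2.6]{alignment}. They query all pairs between a seed and its complement, label the seed by votes over paths of length two from a fixed node, and pass these labels to a second vote that classifies the rest. Each stage has its own lemma. We borrow their query graph, and our rule is essentially theirs with the intermediate rounding left out. This removes the need to recover a seed, which is also the step that restricts their proof to $\delta=\Omega((\frac{\log n}{n})^{1/4})$: two nodes are joined by fewer than $n$ paths of length two, each of bias $\delta^2$. Voting over paths of length two was analyzed earlier by Abbe, Bandeira, Bracher, and Singer \cite{abbs}.

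\spara{Spectral methods.} For smaller biases, the efficient algorithms we know of use spectral methods or semidefinite programming. Peng and Zhang \cite{peng} build on Vu's SVD algorithm \cite{vu} to obtain $O(\frac{n\log n}{\delta^2}+\frac{\log^2n}{\delta^4})$ queries for any constant number of clusters; see also \cite{abbs,xia}. For two clusters their result reaches biases of order $\sqrt{\log n/n}$, and it improves on Theorem~\ref{thm:main} when $\delta=o(n^{-1/4})$. Our contribution is the proof, not a new best bound.

\spara{Longer paths.} The statistic we use is not new. Chiang et al.\ \cite{chiang} use signed walks of length three and more to predict signs, and \cite{source} finds experimentally that edge-disjoint paths of length three are informative. The statistic can also be viewed as a short run of the non-backtracking power iteration of Karger, Oh, and Shah \cite{karger}. Li, Shi, and Lerman \cite{li} use weighted sums over such paths for group synchronization, including on bipartite graphs, and identify the dependence between overlapping paths as the main difficulty in their analysis. We remove this dependence by exposing the two end edges of every path before the middle one. The idea of comparing two nodes through fresh edges between their neighborhoods appears in the sphere comparison algorithm of Abbe and Sandon \cite{sandon} for sparse block models.

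\section{Proposed Method}
\label{sec:proposed}

\spara{The vote.} Split $V$ arbitrarily into sets $A$ and $B$ with $|A|=k+1$ and $|B|=m+1$, where $m=n-k-2$, and query all pairs between them. Nodes $u\in A$ and $v\in B$ are joined by $km$ paths of length three. Each path votes with the product of its observed signs, so the tally is
\[
Z(u,v)=\sum_{a\in A\setminus\{u\}}\ \sum_{b\in B\setminus\{v\}}\tilde\tau(u,b)\,\tilde\tau(b,a)\,\tilde\tau(a,v).
\]
We predict $\bar\tau(u,v)=+1$ if $Z(u,v)\ge0$, and $\bar\tau(u,v)=-1$ otherwise. Algorithm~\ref{alg} reads off the clusters from the predictions on a spanning tree.

\begin{algorithm}[ht]
\caption{\label{alg}{\sc Three-Path-Vote}$(V)$}
\begin{algorithmic}
\STATE Query all pairs in $A\times B$, and fix any $u_0\in A$ and $v_0\in B$.
\STATE Give each $v\in B$ the color $\bar\tau(u_0,v)$, and each $u\in A$ the color $\bar\tau(u_0,v_0)\,\bar\tau(u,v_0)$.
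\RETURN the two color classes
\end{algorithmic}
\end{algorithm}

\spara{Correctness.} Hoeffding's inequality \cite{hoeffding} states that a sum $S$ of $N$ independent $\pm1$ random variables, not necessarily identically distributed, satisfies $\Prob{S\le\Mean{S}-t}\le e^{-t^2/(2N)}$ for all $t>0$. In particular,
\begin{equation}
\label{eq:hoeffding}
S>\Mean{S}-2\sqrt{N\log n}\qquad\text{with probability at least } 1-n^{-2}.
\end{equation}
The paths from $u$ to $v$ overlap heavily, but each has its own middle edge. This is all the independence we need.

\begin{lemma}
\label{lem:vote}
Suppose that $k,m\ge\frac{16\log n}{\delta^2}$ and $km\ge\frac{64\log n}{\delta^6}$. Then for any $u\in A$ and $v\in B$, we have $\bar\tau(u,v)=\tau(u,v)$ with probability at least $1-\frac{3}{n^2}$.
\end{lemma}

\begin{proof}
Let $a$ range over $A\setminus\{u\}$ and $b$ over $B\setminus\{v\}$, and put
\[
X=\sum_a\eta_{a,v},\qquad Y=\sum_b\eta_{u,b},\qquad W=\sum_{a,b}\eta_{u,b}\,\eta_{a,b}\,\eta_{a,v}.
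\]
The colors of the inner nodes of a path cancel, so $Z(u,v)=\tau(u,v)\,W$, and it suffices to show that $W>0$. Conditioned on any values of the $\eta_{a,v}$ and $\eta_{u,b}$, each term of $W$ is a fixed sign times its own $\eta_{a,b}$. Thus $W$ is conditionally a sum of $km$ independent signs, with mean $\delta XY$. By \eqref{eq:hoeffding}, each of
\[
X>\delta k-2\sqrt{k\log n},\qquad Y>\delta m-2\sqrt{m\log n},\qquad W>\delta XY-2\sqrt{km\log n}
\]
fails with probability at most $n^{-2}$. Suppose that all three hold. The first hypothesis gives $X>\frac{\delta k}{2}$ and $Y>\frac{\delta m}{2}$, and the second then gives
\[
W>\frac{\delta^3km}{4}-2\sqrt{km\log n}\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $m\ge\frac n2\ge k$, our choice of $k$ satisfies both hypotheses of Lemma~\ref{lem:vote}. Algorithm~\ref{alg} uses $n-1$ predictions, so with probability at least $1-\frac3n$ they are all correct. In that case every node $w$ receives the color $\sigma(u_0)\sigma(w)$, and the output is the true clustering. The number of queries is $|A||B|=O(nk)$.

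For the running time, let $M$ be the $A\times B$ matrix of answers. Then $Z=MM^{\top}M-(n-1)M$, because each of the $n-1$ omitted terms, those with $a=u$ or $b=v$, equals $\tilde\tau(u,v)$. The algorithm needs one row and one column of $Z$. Each takes two matrix-vector products, which is $O(nk)$ arithmetic operations.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The proof gives each term of the query bound a direct meaning. Every node gets order $\frac{\log n}{\delta^2}$ queries so that its own answers lean toward the truth, and the whole graph gets order $\frac{\log n}{\delta^6}$ middle edges so that a vote of bias $\delta^3$ comes out right. It would be interesting to know whether a vote over longer paths, with an equally short analysis, attains $O(\frac{n\log n}{\delta^2})$ queries for biases down to order $\sqrt{\log n/n}$.

\end{document}
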